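\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\title[A sharp threshold for gradient play]{A sharp threshold for gradient play in generalized potential games with strongly convex potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
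In this paper we determine how unequal the learning rates of the players can be before gradient play fails in the generalized potential games of Duong, Dang-Ha, Tang and Tran. We consider unconstrained games whose potential and state-independent dissipation potential are strongly convex, with condition numbers at most $\kappa_1$ and $\kappa_2$, and learning rates whose ratios are at most $\kappa_3$. Continuous-time gradient play converges for all such games and rates if and only if $\sum_{j=1}^3 4\kappa_j/(1+\kappa_j)^2>1$. In that case we obtain an explicit dimension-free exponential rate, also for the Euler scheme with a small step. If the sum is less than one, then every compactly supported smooth flow, slowed down and combined with a rotation, occurs in gradient play, even when each loss is strongly convex in its player's strategy. We also find the exact threshold for state-dependent dissipation potentials.
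\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

In a potential game, as defined by Monderer and Shapley \cite{MS}, the incentives of all players are described by one function. Learning in such a game needs no coordination of speeds. If every player follows the negative gradient of her own loss at any positive learning rate, then the potential decreases, and if the potential is strongly convex, play converges to the equilibrium.

Motivated by generalized gradient flows \cite{MPR}, Duong, Dang-Ha, Tang and Tran \cite{DDTT} proposed a larger class. They call a game \emph{generalized potential} if its simultaneous gradient has the form
\[
\xi(w)=\nabla\Psi^*(\nabla\E(w)),
\]
where $\E$ is a potential and $\Psi^*$ is the dual of a convex dissipation potential. In their examples from chemistry, $\Psi^*$ also depends on the state $w$. For a single reversible reaction they use the Bakry--Emery method to prove an explicit exponential rate for $\dot w=-\xi(w)$, and they suggest that a discrete form of the method should give convergence of algorithms for reaction games. In the equation $\dot w=-\xi(w)$ all players learn at the same rate.

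\medskip
Our aim is to find how far convergence to equilibrium extends in generalized potential games when the rates differ. We work in a favourable setting: strategies are unconstrained, and $\E$ and $\Psi^*$ are strongly convex with condition numbers at most $\kappa_1$ and $\kappa_2$. Let the ratio of any two learning rates be at most $\kappa_3$. For state-independent $\Psi^*$ we show that convergence is guaranteed exactly when
\begin{equation}\label{eq:kappa}
\frac{4\kappa_1}{(1+\kappa_1)^2}+\frac{4\kappa_2}{(1+\kappa_2)^2}+\frac{4\kappa_3}{(1+\kappa_3)^2}>1.
\end{equation}
Exact potential games ($\kappa_2=1$) and equal rates ($\kappa_3=1$) always satisfy \eqref{eq:kappa}. If the three numbers are equal, the critical value is $5+2\sqrt6\approx9.90$. For any $\kappa_3>1$, however close to one, the reverse strict inequality holds once $\kappa_1$ and $\kappa_2$ are large. Under that reverse inequality gradient play can be as complicated as any smooth flow. For instance, eight players can have an attractor which is the product of a circle and the Lorenz attractor.

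The closest earlier results are the following. With equal rates, discrete gradient play is the dual space preconditioned gradient descent of Maddison, Paulin, Teh and Doucet \cite{MPTD}, who prove linear convergence. Stability for all choices of adjustment speeds is the classical question of $D$-stability \cite{AM}. It holds in strongly monotone games by the argument of Rosen \cite{Rosen}, and local guarantees for unequal rates in general games are given in \cite{CRMB}. Strang \cite{Strang} and Gustafson \cite{Gustafson} studied when a product of \emph{two} positive definite matrices with given spectral bounds has a positive definite symmetric part. Their bound yields convergence when two of the terms in \eqref{eq:kappa} already add up to more than one, which for equal condition numbers stops at $3+2\sqrt2\approx5.83$ (Remark \ref{rem:classical}). Products of three or more positive definite matrices are studied in \cite{Ballantine,AG}, but we are not aware of \eqref{eq:kappa} in the literature even for matrices. The main point of our positive result is that nonlinear games have the same threshold as linear ones. This is not automatic: the heavy ball method can converge on all quadratics with given Hessian bounds and cycle on another function with the same bounds \cite{LRP}.

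We borrow two general ideas. Combining sector inequalities with exact time derivatives comes from absolute stability theory \cite{ZF,LRP}. Realizing prescribed dynamics on an attracting invariant manifold goes back to Smale \cite{Smale}, and Andrade, Frongillo and Piliouras \cite{AFP} showed that replicator dynamics in general matrix games can approximate arbitrary dynamics. Our realization is exact, and takes place among games with a strongly convex potential and a unique equilibrium.

\medskip
In the setting just described, our contributions are these:
\begin{enumerate}
\item we prove that \eqref{eq:kappa} is necessary and sufficient, and under it we give explicit rates in continuous time and, for small steps, in discrete time (Theorem \ref{thm:threshold});
\item strictly beyond the threshold, we realize every compactly supported smooth flow, slowed down and combined with a rotation, using only two distinct learning rates (Theorem \ref{thm:universal} and Corollary \ref{cor:flows});
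\item we find the exact threshold, in continuous time, when the dissipation potential may depend on the state (Theorem \ref{thm:state}).
\end{enumerate}

\textbf{Plan of the paper.} Section \ref{sec:prelim} fixes the class of games and collects facts about convex functions and matrices. Section \ref{sec:main} contains the three theorems, and Section \ref{sec:examples} illustrates them. Section \ref{sec:conclusion} discusses what remains open. The convergence estimate is proved in Appendix \ref{app}.

\section{Generalized potential games and products of matrices}\label{sec:prelim}

An $n$-player differentiable game consists of $C^2$ loss functions $\ell_i:\R^d\to\R$. Player $i$ controls the block $w_i\in\R^{d_i}$ of $w=(w_1,\dots,w_n)$, and the simultaneous gradient is
\[
\xi=(\nabla_{w_1}\ell_1,\dots,\nabla_{w_n}\ell_n).
\]
The players are \emph{scalar} if all $d_i=1$. Every smooth map $\xi:\R^d\to\R^d$ is the simultaneous gradient of a game with $d$ scalar players, namely
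\begin{equation}\label{eq:losses}
\ell_i(w)=\int_0^{w_i}\xi_i(w_1,\dots,w_{i-1},s,w_{i+1},\dots,w_d)\,ds.
\end{equation}
We say that a game with scalar players has \emph{strongly convex losses} if the functions $\partial_{w_i}^2\ell_i=\partial_{w_i}\xi_i$ are bounded below by a positive constant. Its Nash equilibria are then exactly the zeros of $\xi$.

For $r\in[0,1)$, let $\F_r$ be the set of $f\in C^2(\R^d)$ with $\|\nabla^2f-I\|\le r$ everywhere, in the operator norm. Let $\F_r^0$ be the subset with $f(0)=0$ and $\nabla f(0)=0$. The following is the definition of \cite{DDTT} with bounds on the Hessians added.

\begin{definition}\label{def:type}
Let $a,b\in[0,1)$. A game is a generalized potential game of type $(a,b)$ if
\[
\xi(w)=\nabla\Psi^*(\nabla\E(w))\qquad\text{for some }\E\in\F_a,\ \Psi^*\in\F_b^0.
\]
It is of state-dependent type $(a,b)$ if $\xi(w)=\nabla_\zeta\Psi^*(w,\nabla\E(w))$, where $\E\in\F_a$ and $\zeta\mapsto\Psi^*(w,\zeta)$ belongs to $\F_b^0$ for every $w$.
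\end{definition}

In both cases the only zero of $\xi$ is the minimizer $w_\infty$ of $\E$. We normalize $\E(w_\infty)=0$. Given $c\in[0,1)$ and learning rates $\eta_i\in[1-c,1+c]$, \emph{gradient play} is the system $\dot w_i=-\eta_i\nabla_{w_i}\ell_i(w)$, that is,
\begin{equation}\label{eq:play}
\dot w=-C\xi(w),\qquad C=\diag(\eta_1I_{d_1},\dots,\eta_nI_{d_n}).
\end{equation}
Solutions are global because $\xi$ is $C^1$ and grows at most linearly.

Centring the bounds at $I$ loses nothing. If $\lambda I\le\nabla^2f\le\kappa\lambda I$ with $\lambda>0$, then a multiple of $f$ lies in $\F_r$, where
\[
r=\frac{\kappa-1}{\kappa+1},\qquad 1-r^2=\frac{4\kappa}{(1+\kappa)^2}.
\]
Replacing $(\E,\Psi^*,C)$ by $(s\E,s'\Psi^*(\cdot/s),s''C)$ with $s,s',s''>0$ only rescales time in \eqref{eq:play}. Throughout we write
\[
\alpha=1-a^2,\qquad\beta=1-b^2,\qquad\gamma=1-c^2,\qquad\delta=2-a^2-b^2-c^2.
\]
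Condition \eqref{eq:kappa} then reads $\delta>0$.

\medskip
For vectors $x,y$ put
\begin{equation}\label{eq:Delta}
\Delta_r(x,y)=r^2|x|^2-|y-x|^2=2\la x,y\ra-(1-r^2)|x|^2-|y|^2.
\end{equation}
Expanding shows that also
\begin{equation}\label{eq:Delta2}
(1-r^2)\Delta_r(x,y)=r^2|y|^2-|y-(1-r^2)x|^2.
\end{equation}
The next lemma collects known facts. Part (iii) is a form of the interpolation inequality of \cite{THG}, and (iv) is a form of the bound of \cite{Strang,Gustafson}.

\begin{lemma}\label{lem:convex}
Let $r,s\in[0,1)$ and $f\in\F_r$.
\begin{enumerate}[(i)]
\item $\Delta_r(x-x',\nabla f(x)-\nabla f(x'))\ge0$ for all $x,x'$.
\item If $f$ has minimum $0$ at $x_*$, then
\[
f(x)\ge\tfrac{1-r}2|x-x_*|^2,\qquad 2(1-r)f\le|\nabla f|^2\le2(1+r)f.
\]
\item If $r>0$, $f\in\F^0_r$ and $y=\nabla f(x)$, then the Legendre--Fenchel dual satisfies
\[
0\le f^*(y)\le\tfrac12\la x,y\ra+\tfrac1{4r}\Delta_r(x,y).
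\]
\item If $\Delta_r(x,y)\ge0$ and $\Delta_s(y,z)\ge0$, then $\la x,z\ra\ge\frac12(1-r^2-s^2)|x|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $g=f-\frac12|\cdot|^2$ has an $r$-Lipschitz gradient, which is (i). Part (ii) is standard \cite[Section 2.1]{Nesterov}. For (iii), let $q=\nabla g(x)=y-x$. For every $u$,
\[
-\tfrac r2|u|^2\le g(u)\le g(x)+\la q,u-x\ra+\tfrac r2|u-x|^2.
\]
The choice $u=\frac x2-\frac q{2r}$ gives $g(x)\ge\frac12\la x,q\ra-\frac1{4r}\Delta_r(x,y)$. The upper bound follows from $f^*(y)=\la x,y\ra-f(x)$, and the lower bound from $f(0)=0$. For (iv),
\[
\la x,z\ra\ge\la x,y\ra-s|x||y|\ge\tfrac12(1-r^2)|x|^2+\tfrac12|y|^2-s|x||y|\ge\tfrac12(1-r^2-s^2)|x|^2.\qedhere
\]
\end{proof}

If $\E$ and $\Psi^*$ are quadratic forms with Hessians $A$ and $B$, then \eqref{eq:play} becomes $\dot w=-CBAw$. The number $\delta$ is the trace of such a product. Put $C_0=\diag(1+c,1-c)$. Identify $\R^2$ with $\CC$, and for $z\in\CC$ let $S(z)$ be the real-linear map $x\mapsto z\bar x$. It is symmetric with eigenvalues $\pm|z|$, and $C_0=I+S(c)$.

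\begin{lemma}\label{lem:planar}
Suppose that $a,b,c\in[0,1)$ satisfy the triangle inequalities, which is the case if $\delta\le0$. Then there are symmetric $2\times2$ matrices $A_0,B_0$ with $\|A_0-I\|=a$, $\|B_0-I\|=b$ and
\[
\tr(C_0B_0A_0)=\delta,\qquad\det(C_0B_0A_0)=\alpha\beta\gamma>0.
\]
\end{lemma}

\begin{proof}
If $\delta\le0$, then any two of $a^2,b^2,c^2$ have sum greater than $1$, and hence so do any two of $a,b,c$. This gives the triangle inequalities. Choose $z_1,z_2\in\CC$ with $|z_1|=a$, $|z_2|=b$ and $z_1+z_2+z_3=0$, where $z_3=c$. Let $A_0=I+S(z_1)$ and $B_0=I+S(z_2)$. A product of one or three maps $S(z_j)$ has trace zero, and $\tr S(z)S(z')=2\operatorname{Re}(z\overline{z'})$. Therefore
\[
\tr(C_0B_0A_0)=2+2\sum_{j<k}\operatorname{Re}(z_j\bar z_k)=2+|z_1+z_2+z_3|^2-a^2-b^2-c^2=\delta.
\]
The determinant follows from $\det(I+S(z))=1-|z|^2$.
\end{proof}

The matrix $B_0A_0$ may have a negative diagonal entry, which corresponds to a concave loss. We repair this by doubling the number of players. For $2\times2$ matrices $M,M'$ define
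\[
H=\frac1{\sqrt2}\begin{pmatrix}I&I\\I&-I\end{pmatrix},\qquad
M\boxplus M'=H(M\oplus M')H=\frac12\begin{pmatrix}M+M'&M-M'\\M-M'&M+M'\end{pmatrix}.
\]
The matrix $H$ is symmetric and orthogonal, and $C_0\boxplus C_0=C_0\oplus C_0$ is diagonal.

\begin{lemma}\label{lem:double}
Let $A_0,B_0$ be real $2\times2$ matrices, not necessarily symmetric, with $\|A_0-I\|<1$ and $\|B_0-I\|<1$. If $\lambda\ge1$, then all diagonal entries of $(B_0A_0)\boxplus\lambda I$ exceed $1/4$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:convex}(iv) to a unit vector $x$, with $y=A_0x$ and $z=B_0y$. It shows that the diagonal entries of $B_0A_0$ exceed $-1/2$.
\end{proof}

\section{Gradient play in generalized potential games}\label{sec:main}

We first locate the threshold, then describe the dynamics beyond it, and finally let the dissipation potential depend on the state.

\subsection{The threshold}

The positive result allows a nonlinear learning rule $\dot w=-\nabla R(\xi(w))$ with $R\in\F_c^0$. Gradient play is the case $R(\xi)=\frac12\la\xi,C\xi\ra$.

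\begin{theorem}\label{thm:threshold}
Let $a,b,c\in[0,1)$, $\delta=2-a^2-b^2-c^2$ and $\mu=(1-a)(1-b)(1-c)$.
\begin{enumerate}[(i)]
\item Suppose $\delta>0$. For every game of type $(a,b)$ and every $R\in\F_c^0$, all solutions of $\dot w=-\nabla R(\xi(w))$ satisfy
\begin{equation}\label{eq:rate}
\frac{1-a}2|w(t)-w_\infty|^2\le\E(w(t))\le\frac{38}{\mu}\,e^{-\delta\mu t/6}\,\E(w(0)),\qquad t\ge0.
\end{equation}
If $0<h\le\delta/76$, then the iterates $w^{k+1}=w^k-h\nabla R(\xi(w^k))$ satisfy
\begin{equation}\label{eq:discrete}
\E(w^k)\le\frac{38}{\mu}\Big(1-\frac{h\delta\mu}{12}\Big)^k\E(w^0).
\end{equation}
\item Suppose $\delta\le0$. There is a game of type $(a,b)$ with four scalar players and quadratic, strongly convex losses, and there are rates $\eta_i\in\{1-c,1+c\}$, with the following property. From every initial point outside a two-dimensional subspace, gradient play approaches a nonconstant periodic orbit, and its Euler scheme is unbounded for every step $h>0$.
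\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) is proved in Appendix \ref{app}. For (ii), choose $\theta\in(0,1]$ with $\theta^2(a^2+b^2)+c^2=2$, and apply Lemma \ref{lem:planar} to $(\theta a,\theta b,c)$. Then $C_0B_0A_0$ has eigenvalues $\pm\ii\omega$ with $\omega>0$. Put
\[
A=A_0\boxplus I,\qquad B=B_0\boxplus I,\qquad C=C_0\boxplus C_0.
\]
The game \eqref{eq:losses} with $\xi(w)=BAw$ is of type $(a,b)$, and its losses are strongly convex by Lemma \ref{lem:double}. The eigenvalues of $CBA$ are $\pm\ii\omega$ and $1\pm c$. Since $|1\pm\ii h\omega|>1$, both claims hold outside the span of the eigenvectors for $1\pm c$.
\end{proof}

\begin{remark}
The exponent in \eqref{eq:rate} has the right order in $\delta$. The triangle inequalities hold near every point of $[0,1)^3$ with $\delta=0$. For such parameters with $\delta>0$, the construction above with $\theta=1$ gives an eigenvalue of $CBA$ with real part at most $\delta/2$. Hence $\delta\mu/6$ cannot be replaced by any number larger than $\delta$.
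\end{remark}

\begin{remark}\label{rem:classical}
Let $x=w-w_\infty$ and $p=\nabla\E(w)$. There are three familiar candidates for a Lyapunov function of \eqref{eq:play}: the weighted distance $\frac12\la x,C^{-1}x\ra$, the potential $\E$, and the function $\Psi^*(p)$ used in \cite{MPTD}. They decrease at the rates
\[
\la x,\xi\ra,\qquad\la p,C\xi\ra,\qquad\la\xi,\nabla^2\E\,C\xi\ra.
\]
Lemma \ref{lem:convex}(iv) makes these positive away from $w_\infty$ when $a^2+b^2<1$, $b^2+c^2<1$ and $a^2+c^2<1$, respectively. The region $\delta>0$ is strictly larger than the union of these three regions. It contains, for example, $a=b=c=4/5$.
\end{remark}

\subsection{Dynamics beyond the threshold}

When $\delta<0$, gradient play can follow a prescribed vector field on a subspace that attracts every trajectory. We regard $\CC^m$ as a real vector space, and smooth means $C^\infty$.

\begin{theorem}\label{thm:universal}
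Let $a,b,c\in[0,1)$ with $a^2+b^2+c^2>2$, and let $m\ge1$. There are $\omega>0$, an injective real-linear map $\iota:\CC^m\to\R^{4m}$ and rates $\eta_i\in\{1-c,1+c\}$ with the following property. For every compactly supported smooth vector field $X$ on $\CC^m$ and every sufficiently small $\eps>0$, there is a game of type $(a,b)$ with $4m$ scalar players and smooth, strongly convex losses such that:
\begin{enumerate}[(i)]
\item if $\Phi_t$ is the flow of
\begin{equation}\label{eq:target}
\dot z=\ii\omega z+\eps X(z),
\end{equation}
then $t\mapsto\iota\Phi_t(z)$ solves \eqref{eq:play} for every $z\in\CC^m$;
\item there is a continuous map $\Pi:\R^{4m}\to\CC^m$ with $\Pi\circ\iota=\mathrm{id}$ such that, for every solution of \eqref{eq:play}, $|w(t)-\iota\Phi_t(\Pi(w(0)))|$ tends to zero exponentially.
\end{enumerate}
\end{theorem}

We cannot perturb $\xi$ freely, because it must remain a composition of two gradients. The next lemma shows that we can do so along a subspace which meets its image only at the origin.

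\begin{lemma}\label{lem:extension}
Let $A,B$ be symmetric positive definite $d\times d$ matrices. Let $\iota:\R^k\to\R^d$ be an injective linear map whose range $U$ satisfies $U\cap BAU=\{0\}$, and let $g\in C_c^\infty(\R^k;\R^d)$. For small $\eps$ there are smooth functions $\E,\Psi^*$ on $\R^d$, with $\Psi^*(0)=0$ and $\nabla\Psi^*(0)=0$, such that
\[
\sup\|\nabla^2\E-A\|+\sup\|\nabla^2\Psi^*-B\|=O(\eps)
\]
and $\nabla\Psi^*(\nabla\E(\iota z))=BA\iota z+\eps g(z)$ for all $z\in\R^k$.
\end{lemma}

\begin{proof}
Put $\phi(z)=BA\iota z+\eps g(z)$. We shall arrange that $\nabla\E(\iota z)=\nabla\Psi(\phi(z))$, a condition which is linear in the pair $(\E,\Psi)$.

Consider the $d\times2k$ matrix $N(z)=(\,\iota\mid D\phi(z)\,)$. It has rank $2k$ for $\eps=0$ by hypothesis, and hence for all $z$ when $\eps$ is small. Define
\[
f_1=N(N^TN)^{-1}\begin{pmatrix}0\\ \eps\,D\phi^TB^{-1}g\end{pmatrix},\qquad f_2=f_1-\eps B^{-1}g.
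\]
These maps vanish outside $\supp g$ and satisfy
\begin{equation}\label{eq:normal}
\iota^Tf_1=0,\qquad D\phi^Tf_2=0,\qquad A\iota z+f_1(z)=B^{-1}\phi(z)+f_2(z).
\end{equation}
Let $\pi_1$ and $L$ be linear left inverses of $\iota$ and $BA\iota$. For small $\eps$ the map $L\phi=\mathrm{id}+\eps Lg$ is a diffeomorphism of $\R^k$, so $\pi_2=(L\phi)^{-1}\circ L$ is a smooth left inverse of $\phi$. Fix $\chi\in C_c^\infty(\R^d)$ equal to $1$ on a ball that contains $\iota(\supp g)$ and $\phi(\supp g)$ for all $|\eps|\le1$. Set
\begin{align*}
\E(w)&=\tfrac12\la w,Aw\ra+\chi(w)\big\la f_1(\pi_1w),\,w-\iota\pi_1w\big\ra,\\
\Psi(y)&=\tfrac12\la y,B^{-1}y\ra+\chi(y)\big\la f_2(\pi_2(y)),\,y-\phi(\pi_2(y))\big\ra.
\end{align*}
At $y=\phi(z)$ the vector $y-\phi(\pi_2(y))$ vanishes, and $\chi(y)=1$ whenever $f_2(z)\ne0$. By \eqref{eq:normal},
\[
\nabla\Psi(\phi(z))=B^{-1}\phi(z)+\big(I-D\phi(z)D\pi_2(y)\big)^Tf_2(z)=B^{-1}\phi(z)+f_2(z).
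\]
In the same way $\nabla\E(\iota z)=A\iota z+f_1(z)$, so the two gradients agree.

The correction terms in $\E$ and $\Psi$ are jointly smooth in $\eps$ and the space variable, vanish for $\eps=0$, and are supported in $\supp\chi$. Their Hessians are therefore $O(\eps)$ uniformly, and $\Psi$ is strongly convex for small $\eps$. Subtract the same affine function $\Psi(0)+\la\nabla\Psi(0),\cdot\,\ra$ from both $\E$ and $\Psi$. This preserves the Hessians and the equality of the gradients, and gives $\Psi(0)=0$ and $\nabla\Psi(0)=0$. The dual $\Psi^*$ has $\nabla\Psi^*=(\nabla\Psi)^{-1}$ and all the required properties.
\end{proof}

The invariant plane in the proof of Theorem \ref{thm:threshold}(ii) is mapped to itself by $BA$, so Lemma \ref{lem:extension} does not apply to it. When $\delta<0$ there is room to tilt the plane.

\begin{lemma}\label{lem:tilt}
Let $a,b,c\in[0,1)$ with $\delta<0$, and let $C=C_0\oplus C_0$. There are symmetric $4\times4$ matrices $A,B$, a number $\omega>0$ and an injective real-linear map $\iota:\CC\to\R^4$ with range $U$ such that:
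\begin{enumerate}[(i)]
\item $\|A-I\|<a$, $\|B-I\|<b$, and $BA$ has positive diagonal entries;
\item $-CBA\iota z=\iota(\ii\omega z)$, and the other two eigenvalues of $CBA$ have positive real part;
\item $U\cap BAU=\{0\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\delta<0$, the numbers $a,b,c$ are positive. Take $\theta$, $A_0$ and $B_0$ as in the proof of Theorem \ref{thm:threshold}(ii); now $\theta<1$. Let $B=B_0\oplus I$ and $P=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. For small $s>0$ define
\begin{gather*}
G=(C_0B_0)^{-1}+s^2PC_0^{-1}P,\qquad\nu=\frac{\tr(G^{-1}A_0)}{\tr G^{-1}},\\
J=G^{-1}(A_0-\nu I),\qquad N=s(C_0^{-1}PJ-P).
\end{gather*}
These are well defined because $\tr(C_0B_0)>0$. By construction $\tr J=0$. As $s\to0$ we have $\nu\to0$, $J\to C_0B_0A_0$ and $N\to0$. The symmetric matrix
\[
A=\begin{pmatrix}A_0-(\nu+s^2)I-s(PN+N^TP)&N^T\\N&I\end{pmatrix}
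\]
therefore tends to $A_0\oplus I$. Using $N+sP=sC_0^{-1}PJ$ and $A_0-\nu I=GJ$, we find
\[
A\begin{pmatrix}I\\sP\end{pmatrix}
=\begin{pmatrix}GJ-s^2PC_0^{-1}PJ\\sC_0^{-1}PJ\end{pmatrix}
=(CB)^{-1}\begin{pmatrix}I\\sP\end{pmatrix}J.
\]
So the plane $U=\{(x,sPx):x\in\R^2\}$ is invariant under $CBA$, which acts on it as $J$. For small $s$ we have $\det J=\omega^2$ with $\omega>0$, and then $J$ is conjugate to multiplication by $-\ii\omega$. This defines $\iota$. The other two eigenvalues of $CBA$ tend to $1\pm c$, which proves (ii).

Next, $BAU=C^{-1}U$. The vector $C^{-1}(x,sPx)$ lies in $U$ only if $(C_0^{-1}P-PC_0^{-1})x=0$. This commutator is invertible because $c>0$, which proves (iii).

The norm bounds in (i) hold for small $s$ because $\theta<1$. Finally, replace $A,B,\iota$ by $HAH$, $HBH$, $H\iota$. As $H$ commutes with $C$, everything proved so far is preserved. Now $BA$ tends to $(B_0A_0)\boxplus I$, so its diagonal is positive for small $s$ by Lemma \ref{lem:double}.
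\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:universal}]
Take the direct sum of $m$ copies of the objects in Lemma \ref{lem:tilt}, and keep the names $A,B,C,\iota,U$. Apply Lemma \ref{lem:extension} with $g=-C^{-1}\iota X$, and define the game by \eqref{eq:losses} with $\xi=\nabla\Psi^*\circ\nabla\E$. We have $D\xi=BA+O(\eps)$ uniformly. By Lemma \ref{lem:tilt}(i), for small $\eps$ the game is of type $(a,b)$ and has strongly convex losses. Moreover
\[
-C\xi(\iota z)=\iota\big(\ii\omega z+\eps X(z)\big),
\]
which proves (i).

Let $U'$ be the invariant complement of $U$ on which the eigenvalues of $CBA$ have positive real part. Choose an inner product on $U'$ and $\sigma>0$ such that $\la u,CBAu\ra\ge2\sigma|u|^2$ on $U'$. The map $\xi-BA$ has Lipschitz constant $O(\eps)$. Hence, in the coordinates $w=\iota z+u$, gradient play reads
\[
\dot z=\ii\omega z+\eps X(z)+\rho_1(z,u),\qquad\dot u=-CBAu+\rho_2(z,u),\qquad|\rho_j(z,u)|\le K\eps|u|,
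\]
with $K$ independent of $\eps$. We may assume $K\ge\sup\|DX\|$. Multiplication by $\ii\omega$ is skew-symmetric, so $\|D\Phi_t\|\le e^{K\eps|t|}$ for all real $t$.

Let $4K\eps\le\sigma$. Then $|u(t)|\le e^{-\sigma t}|u(0)|$ for $t\ge0$, and
\[
\Big|\frac d{dt}\Phi_{-t}(z(t))\Big|=\big|D\Phi_{-t}(z(t))\rho_1\big|\le\frac\sigma4e^{-3\sigma t/4}|u(0)|.
\]
Thus $\Phi_{-t}(z(t))$ converges to a limit $\Pi(w(0))$, with error at most $e^{-3\sigma t/4}|u(0)|$. The convergence is locally uniform in $w(0)$, so $\Pi$ is continuous. If $u(0)=0$, the limit is $z(0)$, so $\Pi\circ\iota=\mathrm{id}$. Applying $\Phi_t$ gives
\[
|z(t)-\Phi_t(\Pi(w(0)))|\le e^{-\sigma t/2}|u(0)|,
\]
which proves (ii).
\end{proof}

\begin{corollary}\label{cor:flows}
Let $a,b,c\in[0,1)$ with $a^2+b^2+c^2>2$, and let $Y$ be a compactly supported smooth vector field on $\R^{2m-1}$. There are a game and rates as in Theorem \ref{thm:universal} for which gradient play has an invariant embedded copy of $S^1\times\R^{2m-1}$ with the dynamics
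\[
\dot\vartheta=\omega,\qquad\dot x=\eps Y(x)
\]
for some $\omega,\eps>0$. If a compact invariant set $\Lambda$ of $Y$ attracts all points of a neighbourhood, then the copy of $S^1\times\Lambda$ attracts all points of a neighbourhood in $\R^{4m}$.
\end{corollary}

\begin{proof}
Write $x=(x_1,x')\in\R\times\CC^{m-1}$. The map $\Theta(\vartheta,x)=e^{\ii\vartheta}(e^{x_1},x')$ is a diffeomorphism from $S^1\times\R^{2m-1}$ onto $\{z\in\CC^m:z_1\neq0\}$. It sends $\partial_\vartheta$ to the vector field $\ii z$. Let $X$ be the image of $(0,Y)$ under $\Theta$, extended by zero, and apply Theorem \ref{thm:universal}. The embedding is $\iota\circ\Theta$. If $\Lambda$ attracts the points of an open set $\mathcal N\supset\Lambda$, then $\iota\Theta(S^1\times\Lambda)$ attracts those of the open set $\Pi^{-1}(\Theta(S^1\times\mathcal N))$.
\end{proof}

\begin{remark}
The circle factor cannot be omitted in general, since gradient play has exactly one rest point while $Y$ may have many.
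\end{remark}

\subsection{State-dependent dissipation potentials}

The proof of Theorem \ref{thm:threshold}(i) compares the values of $\nabla\Psi^*$ at successive states, so it needs the same function $\Psi^*$ at every state. Without this assumption the threshold changes. Put
\[
\delta'=1-b^2-a^2c^2=\delta-\alpha\gamma<\delta.
\]

\begin{theorem}\label{thm:state}
Let $a,b,c\in[0,1)$.
\begin{enumerate}[(i)]
\item If $\delta'>0$, then for every game of state-dependent type $(a,b)$ and all rates in $[1-c,1+c]$, gradient play satisfies
\[
\E(w(t))\le\frac4{(1-c)^2}\,e^{-\delta'(1-a)(1-c)t/2}\,\E(w(0)),\qquad t\ge0.
\]
\item If $\delta'\le0$, there are a game of state-dependent type $(a,b)$ and rates in $\{1-c,1+c\}$ for which gradient play has nonconstant periodic orbits. The game has four scalar players and strongly convex losses, and $\Psi^*$ is smooth in $(w,\zeta)$ and quadratic in $\zeta$.
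\end{enumerate}
\end{theorem}

\begin{proof}
(i) Translate so that $w_\infty=0$. Let $p=\nabla\E(w)$ and
\[
V(w)=\E(w)+\frac\alpha2\la w,(C^{-1}-I)w\ra.
\]
We have $\frac\alpha2|w|^2\le(1+a)\E$ by Lemma \ref{lem:convex}(ii), and the eigenvalues of $C^{-1}-I$ lie in $[-\frac c{1+c},\frac c{1-c}]$. Hence
\[
\frac{1-c}2\,\E\le\frac{1-ac}{1+c}\,\E\le V\le\frac{1+ac}{1-c}\,\E\le\frac2{1-c}\,\E.
\]
Lemma \ref{lem:convex}(i) gives $\Delta_a(w,p)\ge0$ and $\Delta_b(p,\xi)\ge0$. By \eqref{eq:Delta2}, the first inequality says that $|p-\alpha w|\le a|p|$. Therefore
\begin{align*}
-\dot V&=\la p,\xi\ra+\la(C-I)(p-\alpha w),\xi\ra\\
&\ge\frac\beta2|p|^2+\frac12|\xi|^2-ac|p||\xi|\ \ge\ \frac{\delta'}2|p|^2\ \ge\ \delta'(1-a)\E.
\end{align*}
Gronwall's lemma gives the claim.

(ii) Here $0<ac<1$. After decreasing $b$ we may assume $\beta=a^2c^2$, so that $0<b<1$. Let $\Omega_0$ be the rotation of $\R^2=\CC$ given by multiplication by $-b+\ii\sqrt\beta$. Then $T_0=I+b\Omega_0$ is multiplication by $\tau=\beta+\ii b\sqrt\beta$, and $|\tau|=\sqrt\beta$. Let $A_0=I+S(z_1)$ with $z_1=-a\bar\tau/|\tau|$. The matrix $C_0T_0A_0$ has positive determinant and
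\[
\tr(C_0T_0A_0)=2\operatorname{Re}(\tau+c\bar\tau\bar z_1)=2(\beta-ac\sqrt\beta)=0.
\]
Its eigenvalues are thus nonzero and purely imaginary. Put
\[
A=A_0\boxplus I,\qquad\Omega=\Omega_0\boxplus I,\qquad T=I+b\Omega,\qquad C=C_0\boxplus C_0.
\]
The diagonal entries of $A$ and of $TA$ exceed $1/4$ by Lemma \ref{lem:double}.

The matrix $\Omega$ is orthogonal and does not have the eigenvalue $-1$. For $w\neq0$ let $p=Aw$ and $q=p+\Omega p\neq0$, and define the symmetric orthogonal matrix
\[
\Sigma(w)=\frac{2qq^T}{|q|^2}-I.
\]
Since $|q|^2=2\la q,p\ra$, we have $\Sigma(w)p=\Omega p$. Choose a smooth $\chi:\R^4\to[0,1]$ which vanishes near $0$, equals $1$ outside a ball, and satisfies $|w||\nabla\chi(w)|\le1/16$. A slowly varying function of $\log|w|$ will do. Set
\[
\E(w)=\tfrac12\la w,Aw\ra,\qquad\Psi^*(w,\zeta)=\tfrac12\big\la\zeta,(I+b\chi(w)\Sigma(w))\zeta\big\ra.
\]
The resulting game \eqref{eq:losses} is of state-dependent type $(a,b)$, and $\xi(w)=Aw+b\chi(w)\Omega Aw$. Its losses are strongly convex, because
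\[
\partial_{w_i}\xi_i=(1-\chi)A_{ii}+\chi\,(TA)_{ii}+b\,(\partial_{w_i}\chi)(\Omega Aw)_i\ge\tfrac14-\tfrac2{16}>0.
\]
Outside a ball, gradient play is $\dot w=-CTAw$. This linear system has a plane filled with periodic orbits, and the sufficiently large ones avoid the ball.
\end{proof}

\section{Examples}\label{sec:examples}

We give three examples, all with state-independent dissipation potentials. In each of them gradient play with equal rates converges exponentially from every initial point, by Theorem \ref{thm:threshold}(i) with $c=0$.

\medskip
\textbf{Example 1} (\textit{A game with critical ratio six}) Let
\[
A_0=\frac1{14}\begin{pmatrix}9&11\\11&19\end{pmatrix},\qquad B_0=\frac1{14}\begin{pmatrix}9&-11\\-11&19\end{pmatrix},
\]
and put $A=A_0\boxplus I$ and $B=B_0\boxplus\frac{50}{49}I$. The game with
\[
\xi(w)=BAw=\frac5{196}\begin{pmatrix}16&-11&-24&-11\\11&44&11&4\\-24&-11&16&-11\\11&4&11&44\end{pmatrix}w
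\]
has strongly convex losses and is of type $(a,b)$ with $a^2=b^2=73/98$. Thus $\delta=(5/7)^2-c^2$. Gradient play converges in every game of this type, linear or not, whenever the largest rate is less than six times the smallest. Now take rates proportional to $(\rho,1,\rho,1)$. On the invariant plane $\{(x,x):x\in\R^2\}$ the dynamics is a positive multiple of
\[
\dot x=\begin{pmatrix}4\rho&11\rho\\-11&-24\end{pmatrix}x.
\]
This matrix has trace $4(\rho-6)$ and determinant $25\rho$. So the nonzero solutions in the plane are periodic for $\rho=6$ and unbounded for $\rho>6$.

\medskip
\textbf{Example 2} (\textit{Limit cycles with four players}) Let $\delta<0$. In Theorem \ref{thm:universal} take $m=1$ and $X(z)=\varphi(|z|^2)z$ with a real function $\varphi\in C_c^\infty(\R)$. Then $w_\infty=0$, and the radius $r=|z|$ in \eqref{eq:target} satisfies $\dot r=\eps\varphi(r^2)r$. Each positive zero of $\varphi$ with $\varphi'<0$ gives a periodic orbit that attracts an open subset of $\R^4$, and any finite number of these can be prescribed. If $\varphi(0)<0$, they coexist with a locally exponentially stable equilibrium. If $\varphi(0)>0$, the equilibrium is hyperbolic with a two-dimensional stable manifold, so play fails to converge from almost every initial point.

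\medskip
\textbf{Example 3} (\textit{The Lorenz system with eight players}) Let $\delta<0$. In Corollary \ref{cor:flows} take $m=2$, and let $Y$ be the Lorenz vector field \cite{Lorenz}, cut off outside a large ball. Gradient play of eight scalar players then has an attractor which is the product of a circle and the Lorenz attractor. Since any $c>0$ satisfies $\delta<0$ for $a,b$ close to $1$, the two learning rates can be taken arbitrarily close to each other.

\section{Conclusion and Outlook}\label{sec:conclusion}

Convergence for arbitrary learning rates does not pass from potential games to generalized potential games, even when both $\E$ and $\Psi^*$ are strongly convex. For unconstrained games of type $(a,b)$ and rates in $[1-c,1+c]$, it is guaranteed exactly when $a^2+b^2+c^2<2$. For state-dependent dissipation potentials the exact condition is $b^2+a^2c^2<1$. Both statements concern the worst case over a class, and a particular game may tolerate a wider range of rates.

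\medskip
Two limitations should be noted. First, the reaction games of \cite{DDTT} lie outside Definition \ref{def:type}, because the entropy has no uniform Hessian bounds and the dissipation potential can be degenerate. So \eqref{eq:discrete} is a discrete estimate of the kind suggested there, but for a different class of games. Second, the rate in \eqref{eq:rate} has the right order as $\delta\to0$ with $\mu$ bounded below, but its constants are not optimized. It would be interesting to know the exact worst-case rate, and whether a linear game attains it.

\appendix
\section{Explicit convergence below the threshold}\label{app}

\begin{proof}[Proof of Theorem \ref{thm:threshold}(i)]
We may assume $b>0$. Indeed, a game of type $(a,0)$ is of type $(a,b)$ for every $b$, so the case $b=0$ follows by continuity of the estimates in $b$ and $h$.

Let $\Psi$ be the dual of $\Psi^*$. For a state $w$ write
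\[
p=\nabla\E(w),\qquad\xi=\nabla\Psi^*(p),\qquad v=\nabla R(\xi),
\]
so that $\nabla\Psi(\xi)=p$. Our Lyapunov function is
\begin{equation}\label{eq:W}
W(w)=\beta\gamma\,\E(w)+R(\xi)-\gamma\Psi(\xi)+\frac\gamma2|p|^2-\frac{\gamma}{2b^2}|\xi-p|^2.
\end{equation}
The last two terms add up to $\gamma\Delta/(2b^2)$, where $\Delta=\Delta_b(p,\xi)\ge0$.

\medskip
\noindent\textbf{Step 1.} We show that
\begin{equation}\label{eq:Wbounds}
\frac\mu2\,\E\le W\le19\,\E,\qquad W\le\frac3\mu|v|^2.
\end{equation}
By Lemma \ref{lem:convex}(iii), \eqref{eq:Delta} and $b<1$,
\[
\Psi(\xi)\le\frac12\la p,\xi\ra+\frac\Delta{4b}=\frac{\beta|p|^2+|\xi|^2+\Delta}4+\frac\Delta{4b}\le\frac{\beta|p|^2+|\xi|^2}4+\frac\Delta{2b^2}.
\]
Lemma \ref{lem:convex}(ii) gives $|p|^2\le2(1+a)\E$ and $R(\xi)\ge\frac{1-c}2|\xi|^2\ge\frac\gamma4|\xi|^2$. Hence
\[
W\ge\beta\gamma\Big(\E-\frac{|p|^2}4\Big)+R(\xi)-\frac\gamma4|\xi|^2\ge\frac{\beta\gamma(1-a)}2\,\E\ge\frac\mu2\,\E.
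\]
For the upper bounds we drop the term $-\gamma\Psi(\xi)\le0$. Since $R(\xi)\le|\xi|^2\le4|p|^2$ and $|p|^2\le4\E$, we get $W\le\E+\frac92|p|^2\le19\E$.

Next, $|\xi|\le|v|/(1-c)$ and $|p|\le|\xi|/(1-b)$, and \eqref{eq:Delta2} gives $\Delta\le b^2|\xi|^2/\beta$. Using Lemma \ref{lem:convex}(ii) for $\E$ and for $R$, we obtain
\begin{align*}
W&\le\frac{\beta\gamma|p|^2}{2(1-a)}+\frac{|v|^2}{2(1-c)}+\frac{\gamma|\xi|^2}{2\beta}\\
&\le\frac{|v|^2}{2\mu}\Big((1+b)(1+c)+1+\frac{1+c}{1+b}\Big)\le\frac3\mu|v|^2,
\end{align*}
because $1+b+(1+b)^{-1}\le5/2$.

\medskip
\noindent\textbf{Step 2.} Fix $h>0$. Let $w^+=w-hv$, and let $p^+,\xi^+$ be the values of $p,\xi$ at $w^+$. Consider the five vectors
\[
y_0=p,\qquad y_1=\xi,\qquad y_2=v=\frac{w-w^+}h,\qquad y_3=\frac{p-p^+}h,\qquad y_4=\frac{\xi-\xi^+}h.
\]
Lemma \ref{lem:convex}(i), applied in turn to $\Psi^*$, $R$, $\E$ and $\Psi^*$, shows that
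\[
\Delta_b(y_0,y_1),\qquad\Delta_c(y_1,y_2),\qquad\Delta_a(y_2,y_3),\qquad\Delta_b(y_3,y_4)
\]
are nonnegative. In particular $|y_3|\le2|v|$ and $|y_4|\le4|v|$. Define
\[
Q=\beta\gamma\la y_0,y_2\ra+\frac\gamma{b^2}\la y_1-\beta y_0,\,y_3-y_4\ra+\la y_2,y_4\ra.
\]
The key identity is
\begin{equation}\label{eq:identity}
\begin{aligned}
2b^2Q={}&b^2\delta|y_2|^2+\big|\beta\gamma y_0-\gamma y_1+b^2y_2-y_3+y_4\big|^2\\
&+\beta\gamma^2\Delta_b(y_0,y_1)+\gamma b^2\Delta_c(y_1,y_2)+b^2\Delta_a(y_2,y_3)+\Delta_b(y_3,y_4).
\end{aligned}
\end{equation}
To verify it, expand the right-hand side with the second form of \eqref{eq:Delta}. The products $\la y_j,y_{j+1}\ra$ cancel. The coefficients of $|y_0|^2,\dots,|y_4|^2$ are
\[
\beta^2\gamma^2-\beta^2\gamma^2,\qquad\gamma^2(1-\beta-b^2),\qquad b^2(\delta+b^2-\gamma-\alpha),\qquad1-b^2-\beta,\qquad1-1,
\]
and all of them vanish. The six remaining products come from the square and add up to $2b^2Q$. From \eqref{eq:identity} we conclude that
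\begin{equation}\label{eq:Q}
Q\ge\frac\delta2|v|^2.
\end{equation}

\medskip
\noindent\textbf{Step 3.} Regard the right-hand side of \eqref{eq:W} as a function of three independent variables $(w,p,\xi)$. At the current state its partial gradients are
\[
\beta\gamma y_0,\qquad\frac\gamma{b^2}(y_1-\beta y_0),\qquad y_2-\frac\gamma{b^2}(y_1-\beta y_0).
\]
The increment of $(w,p,\xi)$ is $-h(y_2,y_3,y_4)$, so the first-order change of this function is exactly $-hQ$. The third and fifth terms of \eqref{eq:W} are concave. The first, second and fourth have Hessians at most $2I$, $2I$ and $I$ in $w$, $\xi$ and $p$, respectively. Taylor's formula and \eqref{eq:Q} give
\begin{equation}\label{eq:onestep}
\begin{aligned}
W(w^+)-W(w)&\le-hQ+\frac{h^2}2\big(2|y_2|^2+2|y_4|^2+|y_3|^2\big)\\
&\le-h\Big(\frac\delta2-19h\Big)|v|^2.
\end{aligned}
\end{equation}
If $h\le\delta/76$, then \eqref{eq:Wbounds} and \eqref{eq:onestep} yield $W(w^+)\le(1-h\delta\mu/12)W(w)$. Iterating and using \eqref{eq:Wbounds} once more proves \eqref{eq:discrete}.

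Finally, $W$ is a $C^1$ function of $w$. Dividing \eqref{eq:onestep} by $h$ and letting $h\to0$ shows that, along $\dot w=-v$,
\[
\dot W\le-\frac\delta2|v|^2\le-\frac{\delta\mu}6\,W.
\]
Gronwall's lemma, \eqref{eq:Wbounds} and Lemma \ref{lem:convex}(ii) now give \eqref{eq:rate}.
\end{proof}

\end{document}
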